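\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\OHS}{\textsc{OptHalfSparsifier}}
\DeclareMathOperator{\odd}{odd}

\title{A Short Proof of the Hardness of the One-Sided Code Sparsifier Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-sided $\frac12$-sparsifier of a binary linear code is a set of coordinates containing at least half of the support of every codeword. Grigorescu and Moayyedi (arXiv:2510.03184) proved that finding a smallest one is NP-hard, by an adaptive reduction from the nearest codeword problem. We prove their theorem with a single query, starting from exact cover by $3$-sets. The code we query is the set-cover code of Guruswami, Micciancio and Regev, and our contribution is a direct computation, a few lines long, of the size of its smallest sparsifier. Combined with known hardness of set cover, the computation also shows that the number of discarded coordinates is NP-hard to approximate within any constant factor. We do not prove the superconstant factors stated by Grigorescu and Moayyedi, and we point out a gap in their argument for approximation.
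\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\calC\subseteq\FF_2^n$ be a linear code, and identify each vector with its support. A set $S\subseteq[n]$ is a \emph{one-sided $\frac12$-sparsifier} of $\calC$, or simply a \emph{sparsifier}, if $|c\cap S|\ge |c|/2$ for all $c\in\calC$.

Code sparsification originates with Khanna, Putterman and Sudan~\cite{KPS}, whose sparsifiers are weighted and two-sided. For the one-sided, unweighted notion, Oveis Gharan and Sahami~\cite{OS} proved that $n/2+O(\sqrt{kn})$ coordinates suffice when the code has dimension $k$. Grigorescu and Moayyedi~\cite{GM} then posed the optimization problem and proved it hard.

\begin{quote}
\underline{\OHS}\\
\textbf{Instance:} Generators of a linear code $\calC\subseteq\FF_2^n$.\\
\textbf{Output:} A sparsifier of $\calC$ with as few coordinates as possible.
\end{quote}

\begin{theorem}[{\cite[Theorem 1]{GM}}]\label{thm:main}
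\OHS{} is $\NP$-hard.
\end{theorem}

This note gives a short proof of Theorem~\ref{thm:main}. The same argument handles constant-factor approximation.

\begin{theorem}\label{thm:approx}
For every constant $\gamma\ge1$, it is $\NP$-hard, given generators of a linear code $\calC\subseteq\FF_2^n$, to find a sparsifier $S$ with $\gamma\,(n-|S|)\ge n-|S^*|$, where $S^*$ is a smallest sparsifier.
\end{theorem}

This is the first item of \cite[Theorem 2]{GM}. The other two items concern superconstant factors under stronger complexity assumptions. They are not proved here; see Remark~\ref{rem:gap}.

The proof of Theorem~\ref{thm:main} in \cite{GM} first relates sparsifiers to cosets and nearest codewords. It then queries a growing chain of codes, each built from the previous answer, and maintains a distance invariant along the chain. The reduction below builds one code and reads only the size of the answer. Its one outside ingredient is the $\NP$-completeness of the following problem~\cite{Karp}, \cite[Problem SP2]{GJ}.

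\begin{quote}
\underline{Exact Cover by $3$-Sets (X3C)}\\
\textbf{Instance:} A family $\calF$ of $3$-element sets whose union $U$ has $3q$ points.\\
\textbf{Output:} (YES) if some $q$ members of $\calF$ cover $U$, and (NO) otherwise.
\end{quote}

\paragraph{Earlier work.}
Expressing an exact cover through parity checks is an idea of Berlekamp, McEliece and van Tilborg~\cite{BMT}. Closing the set system under subsets is due to Guruswami, Micciancio and Regev~\cite{GMR}, who showed in this way that the covering radius of a linear code is $\NP$-hard to approximate within any constant. The exact covering radius problem had been proved $\Pi_2^p$-complete by McLoughlin~\cite{McL}. Battaglioni and Marinelli~\cite{BM} recently adapted the construction of \cite{GMR} to sparse parity-check matrices. The exchange step \eqref{eq:exchange} below is standard, and is used in both \cite{OS} and \cite{GM}.

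In matroid theory, complements of sparsifiers are called \emph{joins}, and the largest size of a join is known to equal the covering radius. See Sol\'e and Zaslavsky~\cite{SZ} for graphs, and Bai, B\'erczi and Nalam~\cite{BBN} for binary matroids; the latter also prove hardness for cut codes of graphs. Hence both theorems can be assembled from that identity and \cite{GMR}, a connection not made in \cite{GM}. Our proof shortens that route by working with sparsifiers throughout and by starting from X3C in place of a gap problem. Relative to that route it is a streamlining, not a new reduction.

\subsection{Preliminaries}

Addition in $\FF_2^n$ is symmetric difference of supports, and we write $+$ for both.

\begin{definition}
A set $T\subseteq[n]$ is \textbf{thin} for $\calC$ if $|c\cap T|\le|c|/2$ for all $c\in\calC$.
\end{definition}

The thin sets are exactly the complements of the sparsifiers. Since $|T+c|=|T|+|c|-2|c\cap T|$,
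\begin{equation}\label{eq:exchange}
T\text{ is thin}\quad\Longleftrightarrow\quad |T|\le|T+c|\ \text{ for all }c\in\calC .
\end{equation}

For a finite family $\calF$ of finite sets, let $\tau(\calF)$ be the least number of members needed to cover its union. The following result of Trevisan~\cite{Tre}, which builds on Feige's reduction~\cite{Fei}, is needed only for Theorem~\ref{thm:approx}.

\begin{theorem}[\cite{Fei,Tre}]\label{thm:cover}
For every constant $\gamma\ge1$ there is a constant $B$ such that, given an integer $k$ and a family $\calF$ of sets of size at most $B$, it is $\NP$-hard to distinguish $\tau(\calF)\le k$ from $\tau(\calF)>\gamma k$.
\end{theorem}

\subsection{Organization}

Section~\ref{sec:structure} attaches a code to a set system and determines the largest size of its thin sets. Section~\ref{sec:main} deduces the two theorems.

\section{Thin Sets of Largest Size}\label{sec:structure}

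Let $\calF$ be a family with union $U$, and let $D$ consist of all subsets of members of $\calF$. The code has one coordinate for each member of $D$, so $n=|D|$ and a vector is a subfamily $T\subseteq D$. Let $\odd(T)$ be the set of points of $U$ lying in an odd number of members of $T$. The map $\odd\colon\FF_2^D\to\FF_2^U$ is linear, and the code is its kernel:
\[
\calC_\calF=\{c\subseteq D:\ \odd(c)=\emptyset\}.
\]

\begin{lemma}\label{lem:size}
The largest size of a thin set for $\calC_\calF$ is $\tau(\calF)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(\calF)$. Take a smallest cover of $U$ by members of $\calF$, and keep each point in just one of its sets. This gives a partition $P\subseteq D$ of $U$ into $\tau$ parts.

\emph{The set $P$ is thin.} If $c\in\calC_\calF$, then $\odd(P+c)=\odd(P)=U$, so $P+c$ covers $U$. Each of its members lies inside a member of $\calF$, so $|P+c|\ge\tau=|P|$. Now apply \eqref{eq:exchange}.

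\emph{No thin set is larger.} Let $T$ be thin, and put $R=\{A\cap\odd(T):A\in P\}\subseteq D$. Since $P$ is a partition, $\odd(R)=\odd(T)$. Thus $c=T+R$ is a codeword, and \eqref{eq:exchange} gives $|T|\le|R|\le\tau$.
\end{proof}

\section{Smallest Sparsifiers (Proofs of Theorems~\ref{thm:main} and~\ref{thm:approx})}\label{sec:main}

If the members of $\calF$ have size at most a constant $B$, then $n\le2^B|\calF|$, and Gaussian elimination yields generators of $\calC_\calF$ in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an X3C instance $\calF$ on $3q$ points, ask for a smallest sparsifier $S$ of $\calC_\calF$. By Lemma~\ref{lem:size}, $n-|S|=\tau(\calF)$. So the answer is (YES) exactly when $n-|S|\le q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Given $(\calF,k)$ as in Theorem~\ref{thm:cover}, ask for a $\gamma$-approximate sparsifier $S$ of $\calC_\calF$. By Lemma~\ref{lem:size},
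\[
\tau(\calF)/\gamma\ \le\ n-|S|\ \le\ \tau(\calF).
\]
So $n-|S|\le k$ when $\tau(\calF)\le k$, and $n-|S|>k$ when $\tau(\calF)>\gamma k$.
\end{proof}

\begin{remark}[Superconstant factors]\label{rem:gap}
Theorem 2 of \cite{GM} also states conditional hardness for $\gamma=2^{\log^{1-\epsilon}n}$ and $\gamma=n^{c/\log\log n}$. All of its items are argued by running one algorithm with an approximate oracle. To test whether $s$ is within distance $k$ of a code, the algorithm repeatedly obtains a thin set $T$ for the current code. It accepts if $|T|\le k$. Otherwise it rejects if $s+T$ is a codeword, and adds $s+T$ as a generator if not.

This is correct with an exact oracle, but it can fail with an approximate one. Take $2\le\gamma<n$, $k=1$, the zero code, and the all-ones vector $s$. The distance is $n>\gamma k$, so the algorithm should reject. Let $\calC_j$ be the code of all vectors vanishing on $[j]$, so that the initial code is $\calC_n$. The thin sets of $\calC_j$ are the subsets of $[j]$. For $j\ge2$ the oracle may therefore answer $T=[j-1]$, because $\gamma(j-1)\ge j$. Then $s+T\notin\calC_j$, and adding it produces $\calC_{j-1}$. On reaching $\calC_2$, the algorithm receives a set of size $1$ and accepts.

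The example refutes the reduction and not the statements. Theorem~\ref{thm:approx} supplies the constant-factor statement, and we know of no proof of the other two.
\end{remark}

\end{document}
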